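\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{D_{\rm KL}}

\title{Cycle Strength and Graph-by-Graph Sample Complexity\\ in Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The kernel of a real determinantal point process whose nonzero
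off-diagonal entries have magnitude at least $\alpha$ can be learned
from about $\alpha^{-2\ell}$ samples, where $\ell$ is the cycle
sparsity of its support graph. Urschel, Brunel, Moitra and Rigollet
proved this in 2017 and asked two questions. Does $\ell$ determine the
sample complexity graph by graph? Which signs remain learnable when
samples are too few?
We answer the first question negatively and identify the invariant that
replaces $\ell$. Give a cycle of length $r$ the weight $\alpha^{2r}$.
The \emph{cycle strength} is the least weight outside a proper subspace
of the cycle space, per unit of codimension.
For every graph we prove minimax upper and lower bounds in terms of
its reciprocal. They agree up to a constant rescaling of $\alpha$,
a logarithmic factor and an additive polynomial term.
The same weights determine the cost of each individual sign, up to the
rescaling and a polynomial factor.
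Two graphs with the same order $n$, maximum degree and cycle sparsity
can need $n^{O(1)}$ and $n^{\Omega(\log n)}$ samples at the same
$\alpha$. For each fixed graph, the exponent $2\ell$ is nevertheless
correct as $\alpha\to0$.
The proofs rest on a dimension-free covariance bound for cycle cumulants
and a divergence bound involving only the cycles whose signs change.
\end{abstract}

\section{Introduction}
A determinantal point process (DPP) describes a random diverse subset
through a kernel matrix \citep{kt2012}. Pairwise frequencies reveal the
magnitudes of the kernel entries. The signs enter the distribution only
through their products around cycles of the support graph. A long cycle
of small entries leaves very little trace in the data, so recovering
signs is the statistically difficult part of learning the kernel.

\citet{ubmr2017} quantified this difficulty through the \emph{cycle
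sparsity} $\ell$, the least length such that cycles of at most that
length span the cycle space. Suppose there are $n$ items and all nonzero
off-diagonal entries have magnitude at least $\alpha$. Their estimator
reads one sign from each cycle of a short basis. It reaches entrywise
accuracy $\varepsilon$ with
\begin{equation}
 O\!\left(\left[(C/\alpha)^{2\ell}+(\alpha\varepsilon)^{-2}\right]\log n\right)
 \label{eq:prior}
\end{equation}
samples. They also proved that $(c/\alpha)^{2\ell}$ samples are necessary
when the graph is a single $\ell$-cycle. Their Section~6 leaves two
questions open: whether $\ell$ determines the optimal sample complexity
for each graph, and which signs can be learned from a smaller sample.

A basis can discard nearly all of the evidence. A graph may have
exponentially many cycles whose signs are tied together by linear
relations, and their combined signal may be large although each is
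undetectable alone. This suggests measuring how much cycle weight is
affected by a change of signs. Give a cycle of length $r$ the weight
$t^{2r}$, let $W_t(V)$ be the total weight of the cycles outside a
subspace $V$ of the cycle space, and put
\[
 S(t)=\min_{V\ \mathrm{proper}}\frac{W_t(V)}{\codim V}.
\]
We show that the minimax sample size $N$ for a graph with cycle space of
dimension $\beta$ satisfies
\begin{equation}
 c\left[\frac1{S(8\alpha)}+\frac1{\alpha^2\varepsilon^2}\right]
 \ \le\ N\ \le\
 C\left[\frac1{S(c\alpha)}+\frac1{\alpha^2\varepsilon^2}\right]\log n
 +C\beta n^{1/10},
 \label{eq:intro}
\end{equation}
with absolute constants and under the conditions on $\alpha$ given below.

The argument has four parts. First, estimates of different chordless
cycle products can be pooled as though they were uncorrelated, at a cost
exponential in the cycle length and independent of the graph
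(Theorem~\ref{thm:pool}). Second, for a kernel with random signs, the
divergence caused by a change of signs is bounded by the weight of the
cycles that it reverses (Theorem~\ref{thm:kl}). Third, these two bounds
give \eqref{eq:intro} and a corresponding statement for each individual
sign (Theorems~\ref{thm:main} and~\ref{thm:single}). Finally, we evaluate
the invariant. Cycle sparsity gives the right exponent for a fixed graph
as $\alpha\to0$, but it can overstate the sample complexity by a
superpolynomial factor when the graph grows
(Corollaries~\ref{cor:fixed}--\ref{cor:separation}).

\paragraph{Relation to existing theory.}
The closest work is \citet{ubmr2017}. We use their model and loss, their
use of chordless cycles, and their choice of diagonal $1/2$ for lower
bounds. Table~\ref{tab:compare} compares the statements.
Reconstruction from exact principal minors is studied by
\citet{rkt2015}, \citet{bu2024} and \citet{aravind2026}.
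\citet{bmru2017} analyze the asymptotics of maximum likelihood,
\citet{gjwx2022} prove that computing it is NP-hard, and
\citet{baraud2026} estimates the distribution in Hellinger distance.
To our knowledge, no earlier work gives finite-sample lower bounds for
the signs on a general prescribed graph.

Several tools are classical. Cumulants of a DPP are sums of cyclic
products \citep{soshnikov2000}, and we estimate them by Fisher's
$k$-statistics, analyzed through the decomposition of
\citet{hoeffding1948}. The ratio defining $S$ is the strength of a
weighted binary matroid; see \citet{cunningham1985} for graphic matroids.
Lemma~\ref{lem:count} is the contraction argument of \citet{karger1993},
which \citet{kps2024} extended to linear codes. The self-avoiding
expansion of a resolvent is standard in localization theory
\citep{aw2015}. The new ingredients are Theorems~\ref{thm:pool}
and~\ref{thm:kl}.

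\begin{table}[t]
\centering\small
\begin{tabular}{p{0.25\textwidth}p{0.31\textwidth}p{0.34\textwidth}}
\toprule
Task & \citet{ubmr2017} & This paper\\
\midrule
All signs, upper bound & $(C/\alpha)^{2\ell}\log n$ &
$\log n/S(c\alpha)+\beta n^{1/10}$\\
All signs, lower bound & $(c/\alpha)^{2\ell}$, for an $\ell$-cycle &
$1/S(8\alpha)$, for every graph\\
Accuracy, lower bound & $\varepsilon^{-2}\log n$ &
$(\alpha\varepsilon)^{-2}$, for every graph\\
One prescribed sign & Posed as a question &
Two-sided bounds in Theorem~\ref{thm:single}\\
\bottomrule
\end{tabular}
\caption{Sample sizes up to absolute constants, for graphs containing a cycle.}
\label{tab:compare}
\end{table}

\paragraph{Scope.}
The results are statistical, and our estimator is not claimed to run in
polynomial time. Let $\Delta$ be the maximum degree. The model is empty
unless $\alpha\le1/(2\sqrt\Delta)$. The upper bounds hold whenever it is
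nonempty, with no assumption on the spectrum. The lower bounds require
$\alpha\le c/\min\{\Delta,\sqrt\Delta+\sqrt{\log n}\}$, which is a
constant fraction of that range if $\Delta$ is bounded or at least
$\log n$. The first question is answered in full. The second is answered
up to the factors in Theorem~\ref{thm:single}, which give the exact
exponent of $\alpha$ for each fixed graph.

\section{Model and a weighted cycle invariant}
\label{sec:model}
A \emph{kernel} is a real symmetric $n\times n$ matrix with
$0\preceq K\preceq I$. Its DPP is the law of $X\in\{0,1\}^n$ with
$\E\prod_{i\in T}X_i=\det K_T$ for all $T\subseteq[n]$. The marginal on
$U\subseteq[n]$ has kernel $K_U$. The probability of a point $x$ is
$|\det(K-\diag(\mathbf1-x))|$ \citep{kt2012}. Since $K^2\preceq K$,
\begin{equation}
 \sum_{j\ne i}K_{ij}^2\le K_{ii}(1-K_{ii})\le\tfrac14 .
 \label{eq:row}
\end{equation}

Fix a graph $G=([n],E)$ of maximum degree $\Delta$ that contains a cycle.
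Let $\cK(G,\alpha)$ be the set of kernels whose off-diagonal entries
vanish outside $E$ and have magnitude at least $\alpha$ on $E$.
By \eqref{eq:row}, this set is empty unless $\Delta\alpha^2\le1/4$.

Paths and cycles are always simple, and $|\cdot|$ counts their edges.
A path may consist of one vertex. The cycle space
$\cC\subseteq\F_2^E$ is the span of the cycles, and $\beta=\dim\cC$.
Each $K\in\cK(G,\alpha)$ defines a character of $\cC$,
\[
 s_K(\omega)=\prod_{e\in\omega}\operatorname{sign}K_e .
\]
Two edge signings have the same character exactly when they differ by
conjugation with a diagonal sign matrix $D$ \citep{zaslavsky1982}.
Such conjugation preserves the DPP, so the loss is the pseudometric
\[
 \rho(K,K')=\min_D\max_{i,j}|(DKD-K')_{ij}| .
\]
For $0<\varepsilon\le\alpha/2$, let $N(G,\alpha,\varepsilon)$ be the least
number of independent samples from which some estimator attains
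$\rho(\widehat K,K)\le\varepsilon$ with probability at least $3/4$, for
every $K\in\cK(G,\alpha)$. For $0\ne\omega\in\cC$, define
$N_\omega(G,\alpha)$ in the same way for the task of outputting
$s_K(\omega)$.

For a subspace $V\subseteq\cC$ and $t>0$, set
\begin{equation}
 W_t(V)=\sum_{\text{cycles }\gamma\notin V}t^{2|\gamma|},\qquad
 S(t)=\min_{V\ne\cC}\frac{W_t(V)}{\codim V},\qquad
 S_\omega(t)=\min_{V\not\ni\omega}W_t(V).
 \label{eq:strength}
\end{equation}
We call $S$ the \emph{cycle strength} of $G$. The last minimum is attained
at a hyperplane, and we put $S_0=\infty$. The following quantities are
fixed throughout:
\[
 \theta=2^{-20},\qquad
 B=\min\{n^{1/10},4^L\},\qquad
 \alpha_*=\frac1{\min\{\Delta,\sqrt\Delta+\sqrt{\log n}\}} .
\]
Here $L$ is the length of a longest chordless cycle. The letters $c,C$
denote positive absolute constants that may change between occurrences.

\begin{lemma}[Chordless cycles carry the weight]
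\label{lem:chords}
If $\Delta t^2\le1/2$, then every subspace $V$ satisfies
\[
 W_t(V)\le\sum_{\text{chordless }\gamma\notin V}(2t^2)^{|\gamma|}.
\]
\end{lemma}
\begin{proof}
A chord splits a cycle $\gamma\notin V$ into two shorter cycles with sum
$\gamma$, and one of them lies outside $V$. Repeating this gives a
chordless cycle $\gamma_0\notin V$ whose vertices occur on $\gamma$ in
the same cyclic order. Thus $\gamma$ is obtained from $\gamma_0$ by
replacing each edge with a path between its endpoints. The paths between
two given distinct vertices have total weight at most
$\sum_{j\ge1}\Delta^{j-1}t^{2j}\le2t^2$.
\end{proof}

\begin{lemma}[Few hyperplanes are light]
\label{lem:count}
If $\lambda S(t)\ge\log(84\beta^2)$, then
$\sum_He^{-\lambda W_t(H)}\le1/20$, where $H$ ranges over the
hyperplanes of $\cC$.
\end{lemma}
\begin{proof}
We first show that, for each integer $j\ge1$, at most $(2\beta)^j$
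hyperplanes have $W_t(H)\le jS(t)$. This is clear for $j\ge\beta$.
Otherwise start from $V=0$. While $\codim V=k>j$, draw a cycle outside
$V$ with probability proportional to its weight, and add it to $V$.
If $V\subseteq H$, the drawn cycle lies outside $H$ with probability
$W_t(H)/W_t(V)\le j/k$. The final subspace therefore lies in $H$ with
probability at least
$\prod_{k=j+1}^\beta(1-j/k)=\binom\beta j^{-1}$.
It lies in fewer than $2^j$ hyperplanes, so their number is at most
$2^j\binom\beta j\le(2\beta)^j$.

Every hyperplane has $W_t(H)\ge S(t)$. Grouping by
$j=\lfloor W_t(H)/S(t)\rfloor$ bounds the sum by
$\sum_{j\ge1}(2\beta)^{j+1}e^{-\lambda jS(t)}
\le\sum_{j\ge1}21^{-j}=1/20$.
\end{proof}

\section{Pooling cycle cumulants across the graph}
\label{sec:pool}
Cycles share vertices, and the coordinates of a DPP are dependent. It is
therefore not evident that adding more cycles improves the ratio of
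signal to noise. The next theorem shows that it does, uniformly over all
kernels, including projections.

\begin{theorem}[A dimension-free covariance bound]
\label{thm:pool}
Let $r\ge3$ and $b\ge4^r$. For each chordless $r$-cycle $\gamma$ of $G$
there is a statistic $\widehat\kappa_\gamma$ of $b$ independent samples
with the following properties. For every kernel $K$ whose off-diagonal
entries vanish outside $E$, and all real coefficients $w_\gamma$,
\[
 \E\widehat\kappa_\gamma=2(-1)^{r-1}\prod_{e\in\gamma}K_e,\qquad
 \Var\Big(\sum_\gamma w_\gamma\widehat\kappa_\gamma\Big)
 \le\frac{8^r}{b}\sum_\gamma w_\gamma^2 .
\]
\end{theorem}

The proof uses the commutative algebra
$\R[u_1,\ldots,u_n]/(u_1^2,\ldots,u_n^2)$. Write $[u_T]$ for the
coefficient of $\prod_{i\in T}u_i$, and $D_u=\diag(u)$. Elements with
constant term one have inverses and logarithms, given by finite series.
Put
\begin{equation}
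 g(X)=\prod_i(1+u_iX_i),\qquad
 \varphi=\E g(X)=\det(I+KD_u),\qquad
 \eta=g(X)/\varphi .
 \label{eq:eta}
\end{equation}

\begin{lemma}[Second moments of the normalized generating function]
\label{lem:second}
Let $K$ be any kernel and $r\ge1$. Let real numbers $w_T$ be indexed by
$r$-element sets, each of which induces a subgraph of maximum degree at
most two in the support graph of $K$. Then
\[
 \E\Big(\sum_Tw_T[u_T]\eta\Big)^2\le4^r\sum_Tw_T^2 .
\]
\end{lemma}
Appendix~\ref{app:second} proves the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Let $T(\gamma)$ be the vertex set of $\gamma$. In
$\log\varphi=\sum_{k\ge1}(-1)^{k-1}\tr((KD_u)^k)/k$, the monomial indexed
by $T(\gamma)$ comes from closed walks that visit each vertex of
$T(\gamma)$ once. A chordless cycle has exactly $2r$ such walks. Hence
\[
 [u_{T(\gamma)}]\log\varphi=2(-1)^{r-1}\prod_{e\in\gamma}K_e .
\]
Let $p(y)=\sum_{k=1}^r(-1)^{k-1}(y-1)^k/k$. Then $p(\varphi)$ agrees with
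$\log\varphi$ through degree $r$. Given samples $X^1,\ldots,X^b$, define
\[
 \widehat p=\sum_{k=1}^r\frac{(-1)^{k-1}}k\binom bk^{-1}
   \sum_{\substack{J\subseteq[b]\\|J|=k}}\ \prod_{a\in J}\big(g(X^a)-1\big),
 \qquad \widehat\kappa_\gamma=[u_{T(\gamma)}]\widehat p .
\]
Independence gives $\E\widehat p=p(\varphi)$, which proves the formula
for the mean.

Put $\eta_a=g(X^a)/\varphi$ and $\xi_a=\eta_a-1$. Every coefficient of
$\xi_a$ has mean zero, and its constant term is zero. Let $\Xi_j$ be the
average of $\xi_J=\prod_{a\in J}\xi_a$ over the $j$-element sets
$J\subseteq[b]$. Substituting $g(X^a)-1=(\varphi-1)+\varphi\xi_a$ and
expanding gives
\[
 \widehat p=\sum_{j=0}^r\frac{\varphi^jp^{(j)}(\varphi)}{j!}\,\Xi_j .
\]
Since $p$ is the Taylor polynomial of the logarithm, the coefficient of
$\Xi_j$ for $j\ge1$ differs from $(-1)^{j-1}/j$ by a multiple of
$(\varphi-1)^{r-j+1}$. Moreover $\Xi_j$ has no terms of degree below $j$.
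For the linear functional $\Lambda=\sum_\gamma w_\gamma[u_{T(\gamma)}]$
we thus have
\[
 \Lambda\widehat p-\E\Lambda\widehat p
 =\sum_{j=1}^r\frac{(-1)^{j-1}}j\,\Lambda\Xi_j .
\]
The variables $\Lambda\xi_J$ are orthogonal for different $J$, as one sees
by averaging over a sample that belongs to only one of the two sets.
Consequently
\begin{equation}
 \Var(\Lambda\widehat p)
 =\sum_{j=1}^r\frac1{j^2}\binom bj^{-1}\E(\Lambda\xi_{[j]})^2 .
 \label{eq:hoeffding}
\end{equation}
The same orthogonality, with
$\eta_1\cdots\eta_j=\sum_{J\subseteq[j]}\xi_J$, gives
$\E(\Lambda\xi_{[j]})^2\le\E(\Lambda(\eta_1\cdots\eta_j))^2$.

The tuple $(X^1,\ldots,X^j)$ is a DPP on $[n]\times[j]$ with kernel
$K\oplus\cdots\oplus K$. Let $\widetilde\eta$ be its normalized generating
function \eqref{eq:eta}. Then $[u_T](\eta_1\cdots\eta_j)$ is the sum of
the coefficients of $\widetilde\eta$ at the $j^{|T|}$ sets
$\{(i,a(i)):i\in T\}$, where $a:T\to[j]$. For $T=T(\gamma)$, each such
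set induces a subgraph of a cycle. Different chordless cycles give
different sets. Lemma~\ref{lem:second} now yields
\[
 \E(\Lambda\xi_{[j]})^2\le4^rj^r\sum_\gamma w_\gamma^2 .
\]
Finally, $\binom bj\ge(b/r)^j$, $b/r\ge2^r$ and $j\le2^{j-1}$ imply
$j^r/\binom bj\le r/b$. Hence \eqref{eq:hoeffding} is at most
$2r4^rb^{-1}\sum_\gamma w_\gamma^2\le8^rb^{-1}\sum_\gamma w_\gamma^2$.
\end{proof}

The next test needs no estimate of the magnitudes or of the diagonal.

\begin{proposition}[A test between two characters]
\label{prop:test}
Let $s\ne s'$ be characters of $\cC$, and let $H$ be the hyperplane on
which they agree. There is a test on $m$ samples that declares at most one
of them the winner and has the following property. If
$K\in\cK(G,\alpha)$ and $s_K\in\{s,s'\}$, then $s_K$ fails to win with
probability at most
\[
 2e^{-m/(16B)}+2e^{-mW_{\theta\alpha}(H)/16}.
\]
\end{proposition}
\begin{proof}
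Write $W=W_{\theta\alpha}(H)>0$, and let $M_r$ count the chordless
$r$-cycles outside $H$. By Lemma~\ref{lem:chords} and
$\sum_{r\ge3}2^{-r}<1$, some $r\le L$ satisfies
\begin{equation}
 W\le M_r(4\theta^2\alpha^2)^r .
 \label{eq:length}
\end{equation}
In particular $8^r/(M_r\alpha^{2r})\le1/W$. Since $M_r\le n\Delta^r$ and
$4\Delta\alpha^2\le1$, \eqref{eq:length} also gives
$W\le n\theta^{2r}=n4^{-20r}$. Therefore
$4^r\le(n/W)^{1/20}\le\max\{n^{1/10},1/W\}$.
Together with $r\le L$, this shows that $b=\lceil\max\{B,1/W\}\rceil$
is at least $4^r$.

On a block of $b$ samples compute
\[
 Y=(-1)^{r-1}\sum_\gamma s(\gamma)\widehat\kappa_\gamma ,
\]
where the sum runs over these $M_r$ cycles. Exchanging $s$ and $s'$
negates $Y$. If $s_K=s$, Theorem~\ref{thm:pool} gives
$\E Y\ge2M_r\alpha^r$ and $\Var Y\le8^rM_r/b$. By Chebyshev's inequality,
\[
 \Pr(Y\le0)\le\frac{8^r}{4bM_r\alpha^{2r}}\le\frac14 .
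\]
Form $\lfloor m/b\rfloor$ disjoint blocks. Declare $s$ the winner if
$Y>0$ on more than half of them, and $s'$ if $Y<0$ on more than half.
By Hoeffding's inequality the true character fails to win with probability
at most $e^{-\lfloor m/b\rfloor/8}\le2e^{-m/(8b)}$.
The bound $b\le2\max\{B,1/W\}$ finishes the proof.
\end{proof}

\section{Divergence is controlled by the reversed cycles}
\label{sec:kl}
The lower bounds use kernels $(I+A)/2$, where $A$ is a signed adjacency
matrix of $G$ multiplied by $a=2\alpha$. Call $A$ \emph{good} if
$\|A\|_{\rm op}\le1/2$. The kernel then belongs to $\cK(G,\alpha)$.
In the coordinates $z=2x-\mathbf1$, its law is
\begin{equation}
 P_A(z)=2^{-n}\det(I+D_zA),\qquad D_z=\diag(z).
 \label{eq:density}
\end{equation}
For $F\subseteq E$, let $A^F$ be obtained by negating the entries on $F$.
Put $f_e=-1$ on $F$ and $f_e=1$ elsewhere, and extend $f$ multiplicatively
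to paths and cycles. The cycles whose sign changes are those with
$f(\gamma)=-1$.

For an arbitrary signing, many cycles on the same vertex set could add
coherently in the likelihood. Random signs make their contributions
orthogonal. The sample depends on those signs, however, and the kernel is
valid only on an event that also depends on them. Deleting one vertex at
a time handles both difficulties.

\begin{theorem}[A cycle bound for the divergence]
\label{thm:kl}
Suppose $\Delta a^2\le1/20$, and give $A$ independent uniform edge signs.
For every $F\subseteq E$,
\[
 \E\Big[\mathbf1\{A\text{ and }A^F\text{ are good}\}\,
        \KL(P_A\|P_{A^F})\Big]
 \le2\sum_{\text{cycles }\gamma:\ f(\gamma)=-1}(8\alpha)^{2|\gamma|}.
\]
\end{theorem}
\begin{proof}
Write $A'=A^F$, and use primes for quantities defined from $A'$.
For $U\subseteq[n]$, let $\mathcal E_U$ be the event that $A_U$ and $A'_U$
both have norm at most $1/2$. For a function $Y$ of $A$ and $z_U$, define
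\[
 \|Y\|_U^2=\E\Big[\mathbf1_{\mathcal E_U}\sum_{z_U}P_{A_U}(z_U)\,Y^2\Big].
\]
We use two properties of this seminorm.
\begin{enumerate}
\item[(i)] If $i\in U$ and $Y$ does not depend on $z_i$, then
$\|Y\|_U\le\|Y\|_{U\setminus i}$. Indeed
$\mathcal E_U\subseteq\mathcal E_{U\setminus i}$, and
$P_{A_{U\setminus i}}$ is a marginal of $P_{A_U}$.
\item[(ii)] Let $i\notin U$. Products of the signs over different sets of
edges at $i$, each multiplied by a function of $(A_U,z_U)$, are orthogonal
for $\|\cdot\|_U$. Indeed $\mathcal E_U$ and $P_{A_U}$ do not involve
these signs.
\end{enumerate}

On $\mathcal E_U$ the matrix $R^U=((D_z)_U+A_U)^{-1}$ has norm at most
two. For $i\notin U$ put $\sigma_i^U=A_{iU}R^UA_{Ui}$, and define the
finite numbers
\[
 d_i=\max_{U\not\ni i}\|\sigma_i^U-\sigma_i'^U\|_U^2 .
\]
A Schur complement in \eqref{eq:density} shows that the conditional law
of $z_i$ given $z_U$ is $(1-z_i\sigma_i^U)/2$. On $\mathcal E_{[n]}$ we
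have $|\sigma_i'^U|\le1/2$. The $\chi^2$ divergence between the two
conditional laws is then
$(\sigma-\sigma')^2/(1-\sigma'^2)\le2(\sigma-\sigma')^2$.
By the chain rule and (i), the left side of the theorem is at most
$2\sum_id_i$.

\emph{Resolvent entries.}
For $i,k\in U$ and $\tau=\pm1$, let
$Q_\tau^U(i,k)=\|R^U_{ik}-\tau R'^U_{ik}\|_U^2$. Write $U^-=U\setminus i$.
Block inversion gives
\[
 R^U_{ii}=\frac1{z_i-\sigma_i^{U^-}},\qquad
 R^U_{ik}=-R^U_{ii}\sum_{j\in U^-}A_{ij}R^{U^-}_{jk}\quad(k\ne i).
\]
The first identity implies
$|R^U_{ii}-R'^U_{ii}|\le4|\sigma_i^{U^-}-\sigma_i'^{U^-}|$ on
$\mathcal E_U$. Thus
\begin{equation}
 Q_{+1}^U(i,i)\le16d_i,\qquad Q_{-1}^U(i,i)\le16 .
 \label{eq:base}
\end{equation}
For $k\ne i$, the second identity gives
\[
 R^U_{ik}-\tau R'^U_{ik}
 =-R^U_{ii}\sum_jA_{ij}\big(R^{U^-}_{jk}-\tau f_{ij}R'^{U^-}_{jk}\big)
  -\tau\big(R^U_{ii}-R'^U_{ii}\big)\sum_jA'_{ij}R'^{U^-}_{jk}.
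\]
On $\mathcal E_U$ we have $|R^U_{ii}|\le2$, and the last sum has magnitude
at most one. Apply these pointwise bounds, then (i), and then (ii) to the
first sum. With $q=8a^2$, the result is
\[
 Q_\tau^U(i,k)\le q\sum_{j\in U^-,\ j\sim i}Q^{U^-}_{\tau f_{ij}}(j,k)+32d_i .
\]
Induction on $|U|$, with \eqref{eq:base} for the case $i=k$, yields
\begin{equation}
 Q_\tau^U(i,k)\le
 16\sum_{\substack{\pi:\ i\to k\text{ in }U\\ f(\pi)=-\tau}}q^{|\pi|}+32h_i,
 \qquad
 h_i=\sum_{\pi\text{ starting at }i}q^{|\pi|}d_{\operatorname{end}(\pi)} .
 \label{eq:paths}
\end{equation}
Both sums run over paths. Since $\Delta q\le1/2$, we have
$\sum_ih_i\le2\sum_id_i$.

\emph{Closing the paths.}
For $i\notin U$,
\[
 \sigma_i^U-\sigma_i'^U
 =\sum_{j,k}A_{ij}A_{ik}\big(R^U_{jk}-f_{ij}f_{ik}R'^U_{jk}\big),
\]
where $j,k$ range over the neighbors of $i$ in $U$. By (ii), the diagonal
part and the terms for different unordered pairs are mutually orthogonal.
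Cauchy--Schwarz on the diagonal part gives
\[
 \|\sigma_i^U-\sigma_i'^U\|_U^2
 \le a^4\Delta\sum_jQ^U_{+1}(j,j)+2a^4\sum_{j\ne k}Q^U_{f_{ij}f_{ik}}(j,k).
\]
A path from $j$ to $k$ in $U$ with $f(\pi)=-f_{ij}f_{ik}$ closes through
$i$ to a cycle with $f(\gamma)=-1$. Each such cycle arises at most twice.
Using \eqref{eq:base}, \eqref{eq:paths} and $64a^4=q^2$, we obtain
\[
 d_i\le\sum_{\gamma\ni i,\ f(\gamma)=-1}q^{|\gamma|}
      +a^4\Delta\sum_{j\sim i}(16d_j+64h_j).
\]
Sum over $i$. The last terms contribute at most
$144a^4\Delta^2\sum_id_i\le\frac12\sum_id_i$. Hence
\[
 \sum_id_i\le2\sum_{f(\gamma)=-1}|\gamma|q^{|\gamma|}
 \le\sum_{f(\gamma)=-1}(2q)^{|\gamma|},
\]
and $2q=(8\alpha)^2$.
\end{proof}

We record one special case. For $F=\varnothing$ all $d_i$ vanish, and
\eqref{eq:paths} with $\tau=-1$ gives
\begin{equation}
 \|R^{[n]}_{ik}\|_{[n]}^2\le4\sum_{j\ge1}\Delta^{j-1}q^j\le64a^2
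 \qquad(i\ne k).
 \label{eq:entry}
\end{equation}

\section{What a given number of samples identifies}
\label{sec:main}

\begin{theorem}[Sample complexity for every graph]
\label{thm:main}
Let $0<\varepsilon\le\alpha/2$. Whenever $\cK(G,\alpha)$ is nonempty,
\[
 N(G,\alpha,\varepsilon)\le
 C\left[\frac1{S(\theta\alpha)}+\frac1{\alpha^2\varepsilon^2}\right]\log n
 +C\beta B .
\]
If $\alpha\le c\alpha_*$, the class is nonempty and
\[
 N(G,\alpha,\varepsilon)\ge
 c\left[\frac1{S(8\alpha)}+\frac1{\alpha^2\varepsilon^2}\right].
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Run the test of Proposition~\ref{prop:test} on every pair of characters,
using the same $m$ samples. At most one character wins all its tests;
select it if it exists. The characters other than $s_K$ correspond
bijectively to the hyperplanes of $\cC$. Thus $s_K$ is selected except
with probability at most
\[
 2^{\beta+1}e^{-m/(16B)}+2\sum_He^{-mW_{\theta\alpha}(H)/16}.
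\]
For the stated $m$, the first term is at most $1/10$. So is the second,
by Lemma~\ref{lem:count} and $\beta\le n^2$.

We have $K_{ii}=\E X_i$ and $K_{ij}^2=-\operatorname{Cov}(X_i,X_j)$.
By Hoeffding's inequality, the empirical versions are all accurate to
$\alpha\varepsilon$ with probability at least $19/20$. On each edge, the
square root of the positive part of the estimate is then within
$\varepsilon$ of $|K_{ij}|$. Attach any edge signing with the selected
character, and put zero on the non-edges. The resulting matrix is within
$\varepsilon$ of $K$ in the distance $\rho$.

\emph{Lower bound from the signs.}
Give $A$ independent uniform signs. Always $\|A\|_{\rm op}\le a\Delta$.
Also $\E\|A\|_{\rm op}\le Ca(\sqrt\Delta+\sqrt{\log n})$. This is the
bound of \citet{bvh2016}: a symmetric matrix with independent entries
$\pm b_{ij}$ has expected norm at most
$C(\max_i(\sum_jb_{ij}^2)^{1/2}+\max_{ij}|b_{ij}|\sqrt{\log n})$.
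For $\alpha\le c\alpha_*$ with $c$ small, $A$ is therefore good with
probability at least $0.99$, and $\Delta a^2\le1/20$.

Fix a subspace $V$ of codimension $k\ge1$, and write $W=W_{8\alpha}(V)$.
Each $F\in\F_2^E$ defines the linear form
$\omega\mapsto|\omega\cap F|\bmod2$ on $\cC$. Choose a $k$-dimensional
space $\mathcal F\subseteq\F_2^E$ that maps bijectively onto the forms
vanishing on $V$. Every cycle reversed by some $F\in\mathcal F$ lies
outside $V$.

Consider the $2^k$ matrices $A^F$ with $F\in\mathcal F$. They have
distinct characters, and each is uniformly signed. By Markov's inequality,
more than three quarters of them are good with probability at least
$0.96$. By Theorem~\ref{thm:kl} and Markov's inequality,
\[
 4^{-k}\sum_{F,F':\ A^F,\,A^{F'}\text{ good}}\KL(P_{A^F}\|P_{A^{F'}})\le4W
\]
with probability at least $1/2$. Fix $A$ with both properties. We obtain
$M>\frac342^k$ kernels in $\cK(G,\alpha)$ with distinct characters and
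average pairwise divergence at most $8W$. In particular $M\ge2$ and
$\log M\ge ck$.

Draw one of these kernels uniformly. By convexity, its mutual information
with $m$ samples is at most $8mW$. Any two of the kernels are at
$\rho$-distance at least $2\alpha>2\varepsilon$, so an
$\varepsilon$-accurate estimate identifies the kernel. If this succeeds
with probability $3/4$, Fano's inequality gives
\begin{equation}
 8mW\ge\log M-h(1/4)-\tfrac14\log(M-1)\ge\tfrac16\log M\ge ck,
 \label{eq:fano}
\end{equation}
where $h$ is the binary entropy in natural units. Optimizing over $V$
gives $m\ge c/S(8\alpha)$.

\emph{Lower bound from a magnitude.}
Fix an edge $ik$. By \eqref{eq:entry}, some good $A$ satisfies
$\E_{P_A}R_{ik}^2\le65a^2$, where $R=R^{[n]}$. Obtain $\widetilde A$ by
increasing the magnitude of this entry by $\delta=6\varepsilon\le2a$.
The corresponding kernel lies in $\cK(G,\alpha)$, at $\rho$-distance
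$3\varepsilon$ from $(I+A)/2$. By \eqref{eq:density},
\[
 \frac{P_{\widetilde A}(z)}{P_A(z)}
 =1\pm2\delta R_{ik}+\delta^2(R_{ik}^2-R_{ii}R_{kk}).
\]
Since $\|R\|_{\rm op}\le2$, we get
$\KL(P_{\widetilde A}\|P_A)\le\chi^2(P_{\widetilde A}\|P_A)
\le C(\delta^2a^2+\delta^4)\le C\alpha^2\varepsilon^2$.
By Pinsker's inequality, distinguishing the two kernels with probability
$3/4$ requires $c/(\alpha\varepsilon)^2$ samples.
\end{proof}

The estimator need not be told the graph. Thresholding the empirical
covariances at $\alpha^2/2$ recovers $G$ from $C\alpha^{-4}\log n$
samples, which is within the stated budget.

Some restriction on $\alpha$ is necessary in the lower bound. On a
four-cycle with $\alpha^2=1/8$, inequality \eqref{eq:row} forces diagonal
$1/2$ and edge magnitudes $\alpha$. The constraint $0\preceq K\preceq I$
then forces a negative cycle sign, and no samples are needed.

\begin{theorem}[Which signs can be learned]
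\label{thm:single}
For every $\lambda>0$, the set $\{\omega:S_\omega(t)\ge\lambda\}$ is a
subspace of $\cC$. Given $m\ge C\beta B$ samples from any
$K\in\cK(G,\alpha)$, one estimator recovers $s_K$ on the whole subspace
\[
 \{\omega:\ S_\omega(\theta\alpha)\ge C\beta/m\}
\]
with probability at least $3/4$. Conversely, if $\alpha\le c\alpha_*$ and
$S_\omega(8\alpha)<c/m$, no estimator recovers $s_K(\omega)$ with
probability $3/4$ for all $K\in\cK(G,\alpha)$. In particular, for
$\alpha\le c\alpha_*$ and $\omega\ne0$,
\[
 \frac c{S_\omega(8\alpha)}\le N_\omega(G,\alpha)
 \le C\beta\left[\frac1{S_\omega(\theta\alpha)}+B\right].
\]
\end{theorem}
\begin{proof}
A subspace that omits $\omega+\omega'$ omits $\omega$ or $\omega'$.
Hence $S_{\omega+\omega'}\ge\min\{S_\omega,S_{\omega'}\}$, which proves
the first assertion.

Run all the pairwise tests again. By Proposition~\ref{prop:test} and a
union bound over fewer than $2^\beta$ hyperplanes, the following event has
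probability at least $3/4$: the true character defeats every character
whose hyperplane of agreement with it has
$W_{\theta\alpha}(H)\ge C\beta/m$.
For each $\omega$, output $s(\omega)$ for any character $s$ that defeats
all characters with the opposite value at $\omega$, if such an $s$ exists.
Suppose the event occurs and $S_\omega(\theta\alpha)\ge C\beta/m$. Then
$s_K$ qualifies. No character with the wrong value at $\omega$ qualifies,
because it loses to $s_K$.

For the converse, take a hyperplane $V\not\ni\omega$ that attains
$S_\omega(8\alpha)$. The construction preceding \eqref{eq:fano}, with
$k=1$, gives two kernels with opposite signs at $\omega$. Recovering that
sign identifies the kernel, so \eqref{eq:fano} gives
$m\ge c/S_\omega(8\alpha)$.
\end{proof}

\section{Cycle sparsity for fixed and for growing graphs}
\label{sec:examples}
For $0\ne\omega\in\cC$, let $\ell(\omega)$ be the least $r$ such that
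$\omega$ is a sum of cycles of length at most $r$. The cycle sparsity is
$\ell=\max_\omega\ell(\omega)$.

\begin{corollary}[Exact exponents for a fixed graph]
\label{cor:fixed}
Fix $G$ and $0\ne\omega\in\cC$. As $\alpha\to0$, uniformly in
$\varepsilon\le\alpha/2$,
\[
 N_\omega(G,\alpha)=\Theta_G\big(\alpha^{-2\ell(\omega)}\big),\qquad
 N(G,\alpha,\varepsilon)=\Theta_G\big(\alpha^{-2\ell}+(\alpha\varepsilon)^{-2}\big).
\]
\end{corollary}
\begin{proof}
Let $t\le1$. A subspace that omits $\omega$ omits a cycle of length at
most $\ell(\omega)$, so $S_\omega(t)\ge t^{2\ell(\omega)}$. The span of
the cycles shorter than $\ell(\omega)$ omits $\omega$, so
$S_\omega(t)=O_G(t^{2\ell(\omega)})$. Finally,
$\beta^{-1}\min_\omega S_\omega\le S\le\min_\omega S_\omega$.
Apply Theorems~\ref{thm:main} and~\ref{thm:single}.
\end{proof}

The constants in this corollary hide the number of cycles. When the degree
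grows, $\alpha$ must shrink with it, and that number changes the rate.
This already happens at $\ell=3$.

\begin{corollary}[Fully supported kernels]
\label{cor:complete}
Let $G$ be the complete graph, $\alpha\le c/\sqrt n$ and
$\varepsilon\le\alpha/2$. Up to a factor $O(\log n)$,
$N(G,\alpha,\varepsilon)$ has order
\[
 \frac1{n\alpha^6}+\frac1{\alpha^2\varepsilon^2}.
\]
\end{corollary}
\begin{proof}
The triangles through any one vertex form a basis of $\cC$. A subspace of
codimension $k$ omits at least $k$ members of each basis, and hence at
least $nk/3$ triangles. Thus $S(t)\ge nt^6/3$. The elements of $\cC$ that
avoid a fixed edge form a hyperplane. It gives
$S(t)\le\sum_{r\ge3}n^{r-2}t^{2r}\le2nt^6$ when $nt^2\le1/2$.
Finally $L=3$, so $\beta B\le64n^2\le C(\alpha\varepsilon)^{-2}$.
\end{proof}

At $\alpha=c/\sqrt n$ and $\varepsilon=\alpha/2$, the rate is $n^2$ up to
a logarithm, whereas \eqref{eq:prior} gives $n^3\log n$. For longer cycles
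the difference is much larger.

\begin{corollary}[Cycle sparsity does not determine the sample complexity]
\label{cor:separation}
Let $5\le\ell\le w$ be integers, and put $\alpha=c_0/\sqrt w$ for a
sufficiently small absolute constant $c_0$. There are graphs $G_1,G_2$,
each with $n=\ell w$ vertices, maximum degree $2w$ and cycle sparsity
$\ell$, such that both kernel classes are nonempty and
\[
 N(G_1,\alpha,\alpha/2)\le C(w^4+C^\ell)\log w,\qquad
 N(G_2,\alpha,\alpha/2)\ge cw^\ell .
\]
For $\ell=\lceil\log w\rceil$ these bounds are $n^{O(1)}$ and
$n^{\Omega(\log n)}$, respectively.
\end{corollary}
\begin{proof}
Since $n\le w^2$ and $\Delta=2w$, a small $c_0$ ensures
$\alpha\le c\alpha_*$. Let $G_2$ be the disjoint union of an $\ell$-cycle,
a star with $2w$ leaves, and isolated vertices. Its only cycle gives
$S(t)=t^{2\ell}$. The lower bound follows from Theorem~\ref{thm:main}
once $8c_0\le1$.

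Let $G_1$ consist of $\ell$ independent sets of size $w$ arranged in a
ring, with all edges between consecutive sets. Call these sets layers.
Two vertices of one layer have the same neighbors, so a chordless cycle
containing both has length four. Every other chordless cycle has one
vertex in each layer. Call these $w^\ell$ cycles transversals.

Let $V_0$ be the span of the four-cycles. Two transversals that differ in
one layer sum to a four-cycle, so all transversals are congruent modulo
$V_0$. They lie outside $V_0$: between two fixed consecutive layers a
transversal uses one edge, while a four-cycle uses an even number because
$\ell\ge5$. Chordless cycles span $\cC$, so $V_0$ is a hyperplane.
Splitting along chords shows that all cycles shorter than $\ell$ lie in
$V_0$. The cycle sparsity is therefore $\ell$.

The transversals give $W_t(V_0)\ge(wt^2)^\ell$. Now let $V\ne V_0$ be a
proper subspace of codimension $k$. Choose a basis of $\cC$ consisting of
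four-cycles and one transversal. At least $k$ of its members lie outside
$V$. At least one of these is a four-cycle, since $V\not\supseteq V_0$.
Hence $V$ omits at least $\max\{1,k-1\}\ge k/2$ four-cycles, and
\[
 S(t)\ge\min\{t^8/2,\ (wt^2)^\ell\}.
\]
At $t=\theta\alpha$ this gives $1/S(t)\le Cw^4+C^\ell$. Also
$\alpha^{-4}\le Cw^2$ and $\beta B\le\ell w^2n^{1/10}\le w^4$.
The upper bound follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}
A cycle of length $r$ contributes about $\alpha^{2r}$ units of information
per sample, up to a constant per edge, and these contributions add across
the graph. Theorem~\ref{thm:pool} shows that they can all be collected.
Theorem~\ref{thm:kl} shows that, for suitable kernels, nothing more is
available. Cycle sparsity records only the length at which the last
contribution first appears. It therefore gives the exponent when the graph
is fixed and the entries vanish, and it can be far off when many cycles
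share that length.

Three gaps remain. The term $\beta B$ in Theorem~\ref{thm:main} arises
because a majority vote over blocks gains only a bounded error exponent
per sample. It can dominate on large sparse graphs with short cycles,
where \eqref{eq:prior} may be the better bound, and we do not know whether
it can be removed. The factor $\beta$ in Theorem~\ref{thm:single} comes
from a union bound and may not be sharp. Finally, our estimator enumerates
chordless cycles and characters. We have not determined for which graphs
the rate $1/S$ can be attained in polynomial time.

\appendix
\section{Second moments through disjoint paths}
\label{app:second}
\begin{proof}[Proof of Lemma~\ref{lem:second}]
Adjoin a second set of commuting variables $v_i$ with $v_i^2=0$. Write
$\eta_u,\eta_v$ for the normalized generating functions of the same sample
in the two sets of variables. Since $X_i^2=X_i$,
\[
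 \E\prod_i(1+u_iX_i)(1+v_iX_i)=\det\big(I+K(D_u+D_v+D_uD_v)\big).
\]
The matrix on the right equals $(I+KD_u)(I+KD_v)+KD_u(I-K)D_v$. Define
\[
 M_u=D_u(I+KD_u)^{-1}=D_u-D_uKD_u+D_uKD_uKD_u-\cdots .
\]
Divide by $\det(I+KD_u)\det(I+KD_v)$ and apply the Cauchy--Binet formula:
\begin{align*}
 \E[\eta_u\eta_v]&=\det\big(I+KM_u(I-K)M_v\big)\\
 &=\sum_{k\ge0}\tr\big[(\wedge^kK)(\wedge^kM_u)(\wedge^k(I-K))(\wedge^kM_v)\big].
\end{align*}
Here $\wedge^k$ denotes the matrix of $k\times k$ minors. Apply
$\Lambda=\sum_Tw_T[u_T]$ in each set of variables, and let $\Psi_k$ be the
real matrix obtained by applying $\Lambda$ entrywise to $\wedge^kM_u$.
Both $\wedge^kK$ and $\wedge^k(I-K)$ are contractions, so
\begin{equation}
 \E(\Lambda\eta)^2
 =\sum_k\tr\big[(\wedge^kK)\Psi_k(\wedge^k(I-K))\Psi_k\big]
 \le\sum_k\|\Psi_k\|_F^2 .
 \label{eq:frob}
\end{equation}
Only $1\le k\le r$ contribute.

The entry $(M_u)_{ij}$ is a signed sum over walks from $i$ to $j$, with a
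factor of $u$ for each visit to a vertex. Because $u_i^2=0$, only paths
survive, and a product of entries retains only vertex-disjoint paths.
For $k$-element sets $I,J$ we thus have
\[
 \Psi_k(I,J)=\sum_{\mathcal P}\pm\,w_{T(\mathcal P)}\prod_{e\in\mathcal P}K_e .
\]
The sum runs over families $\mathcal P$ of $k$ vertex-disjoint directed
paths in the support graph, with starting set $I$ and terminal set $J$.
The set $T(\mathcal P)$ consists of the covered vertices, and $w_T=0$ for
sets outside the given index family.

By \eqref{eq:row}, the sum of $\prod_eK_e^2$ over all paths starting at a
given vertex is at most $\sum_{j\ge0}4^{-j}=4/3$. Cauchy--Schwarz gives
\[
 \Psi_k(I,J)^2\le(4/3)^k\sum_{\mathcal P}w_{T(\mathcal P)}^2 .
\]
A family determines $k$, $I$ and $J$. An index set $T$ induces at most $r$
edges, and a family covering $T$ is specified by leaving each of these
edges unused or giving it one of two directions. At most $3^r$ families
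therefore cover $T$. Summing over $k,I,J$ in \eqref{eq:frob} yields
\[
 \E(\Lambda\eta)^2\le(4/3)^r3^r\sum_Tw_T^2=4^r\sum_Tw_T^2 .\qedhere
\]
\end{proof}

\end{document}
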